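# The Sample Complexity of Computationally Efficient Non-Interactive Learning of Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning the couplings of a $p$-spin Ising model of width $\gamma$ when each of $n$ users holds one sample and sends one message of at most $b$ bits. For fixed $\gamma$, $O(p^4\log p)$ users suffice if the server has unlimited computing power, or if it may interact with the users. We determine what happens when it has neither. Assuming $\mathsf{NP}\ne\mathsf{RP}$, for every $b\le p^{1-\Omega(1)}$ the necessary and sufficient number of users is
$$n=(p/b)^{(2/\pi+o(1))\gamma},$$
where $o(1)\to0$ as $\gamma\to\infty$. The same exponent governs non-interactive local differential privacy, and the size of any averaged statistic from which the couplings can be efficiently decoded. In particular, the least computationally sufficient order of moments is $(2/\pi+o(1))\gamma$. The algorithm reweights the data by a polynomial substitute for the inverse unnormalized density. The lower bound turns the non-existence of such a substitute into hard instances.

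## 1 Introduction

This paper concerns learning an exponential family when every sample must be compressed or privatized before the learner has seen any data. We work with the Ising model on $\mathbf x\in\{\pm1\}^p$,
$$f(\mathbf x;\Theta)\propto\exp\Big(\sum_{i<j}\Theta_{ij}x_ix_j+\sum_i\Theta_{ii}x_i\Big),\tag{1}$$
where $\Theta$ is symmetric. Its off-diagonal entries are the *couplings*, and its *width* is $\max_i\sum_j|\Theta_{ij}|$.

The classical summary of the data is the sufficient statistic, here the moments of order at most two. Recovering parameters from sufficient statistics is NP-hard in general [6, 17]. From raw samples, however, models of bounded width can be learned in polynomial time [5, 16, 25].

One reason is a principle that Shah, Shah and Wornell [21] formulated for general bounded exponential families, extending interaction screening [25]. Dividing by the unnormalized density turns the data distribution into the uniform one. Hence, if the natural statistic $\varPhi$ is centered under the uniform distribution, the true parameter $\theta^*$ satisfies
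$$\mathbb E\big[\varPhi(\mathbf x)\exp(-\langle\theta^*,\varPhi(\mathbf x)\rangle)\big]=0.\tag{2}$$
This is the stationarity condition of a convex loss with no partition function.

The weight in (2) depends on the unknown parameter, so solving (2) means returning to the data many times. We ask what computational efficiency costs when this is impossible.

### 1.1 Contributions

Our results fall into two groups. All lower bounds assume $\mathsf{NP}\neq\mathsf{RP}$.

**1. The exponent of non-interactive learning.** We give a polynomial-time protocol with $b$-bit messages and $(p/b)^{2\gamma/\pi+O(\gamma^{2/3})}$ users that estimates every coupling to within $e^{-\gamma^{1/3}}$ (Theorem 4.1). With $(p/b)^{2\gamma/\pi-2\log\gamma}$ users, no polynomial-time protocol achieves even error $1$, however its messages are designed (Theorem 4.2). Both statements extend to local differential privacy, with $b$ constant. The obstruction is computational: the exponent drops to at most $4$ given either interaction or unlimited computation (Theorem 4.3).

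**2. The size of a computationally sufficient statistic.** Suppose the couplings can be efficiently decoded from the means of $d$ bounded, efficiently computable functions, each known to within $\tau$. The least possible value of $d/\tau^2$ is $p^{(2/\pi+o(1))\gamma}$, and moments attain it (Corollary 4.1). This also settles, including the leading constant, the question of Jayakumar et al. [14] on the lowest order of moments that permits efficient learning.

### 1.2 Related Works

We discuss the closest results first, and then the sources of our tools.

**Learning from summaries.** Montanari [17] and Bresler, Gamarnik and Shah [6] proved hardness for the sufficient statistics themselves. Jayakumar et al. [14] replaced the exponential in the screening loss by its Taylor polynomial. For fixed accuracy and large $\gamma$, their theorem uses moments of order about $4.97\gamma$. They left open everything between this order and order two. Our algorithm follows their plan of a polynomial weight, but uses a different polynomial and a different iteration to reach $2\gamma/\pi\approx0.64\gamma$.

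**The role of interaction.** Interactive and non-interactive local protocols were separated for masked parity in [15]. The question was raised for convex learning in [23], and separations for linear classifiers and convex losses followed [7, 8]. The lower bounds in [7, 8, 15] are information-theoretic. No such argument can give Theorem 4.2, because of Theorem 4.3(a). We know of no earlier natural problem for which interaction was shown to be needed for purely computational reasons.

**Rational approximation.** Rational approximation of the exponential on a fixed interval is classical; see [2]. We need relative error on a growing interval, and prove the required estimates by standard Chebyshev methods. Duality between rational approximation and moment matching appears in [22], and moment matching underlies [7]. That many losses share one link function is familiar from the theory of composite losses [19].

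**Tools for the reduction.** Circuits were embedded in graphical models in [4]. Ferromagnetic blocks serve as logical spins in [10, 20]. Hiding a witness inside a multiparty computation is the idea of [12]. Placing a moment-matched distribution on random coordinates follows [9], and bounding short messages by hypercontractivity follows [11]. Our construction must in addition keep moments matched to arbitrary inverse-polynomial precision, without losing any order.

### 1.3 Useful notations and outline

**Notations.** Let $[t]=\{1,\dots,t\}$ and $\chi_S(\mathbf x)=\prod_{i\in S}x_i$. The moments of order at most $k$ are $\mathbb E[\chi_S]$, $|S|\le k$. For a polynomial $a$ on the cube, $\|a\|_1$ is the sum of the absolute values of its coefficients; this norm is submultiplicative. The vector $\mathbf x^{\oplus S}$ is $\mathbf x$ with the coordinates in $S$ negated. Logarithms are natural.

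**Outline.** Section 2 defines the problem and Section 3 gives the algorithm. Section 4 states the main results and Section 5 discusses them. All proofs not given there are in the Appendix.

## 2 Problem Formulation

User $t\in[n]$ holds $\mathbf x^{(t)}$, and these samples are i.i.d. from $f(\cdot;\Theta^*)$.

**The parameter.** Throughout, $\gamma$ is a fixed number larger than an absolute constant, and $p\to\infty$.

**Assumption 2.1** (Bounded width). *$\Theta^*$ lies in the set $\Lambda$ of symmetric matrices of width at most $\gamma$.*

Under this assumption,
$$f(\mathbf x^{\oplus S};\Theta^*)\le e^{2\gamma|S|}f(\mathbf x;\Theta^*).\tag{3}$$

**The protocol.**

**Definition 2.1** (One-round protocol). *A public random seed selects channels $W_1,\dots,W_n$ with finite output sets. User $t$ sends $y_t\sim W_t(\cdot\mid\mathbf x^{(t)})$, independently of the others. A server computes $\hat\Theta$ from the seed and the messages. The protocol is* efficient *if all these steps run in randomized time polynomial in $p$. The polynomial may depend on $\gamma$ arbitrarily.*

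We measure messages by their maximal leakage [13].

**Assumption 2.2** (Bounded leakage). *Every channel satisfies $\sum_y\max_{\mathbf x}W_t(y\mid\mathbf x)\le2^b$.*

**Goal.** (Coupling Recovery). A protocol has *accuracy $\alpha$* if, for every $\Theta^*\in\Lambda$, it achieves $\max_{i<j}|\hat\Theta_{ij}-\Theta^*_{ij}|\le\alpha$ with probability at least $2/3$. We seek the least $n$ for which an efficient one-round protocol does so.

### 2.1 Examples

1. *Short messages.* Any channel that outputs $b$ bits satisfies Assumption 2.2.
2. *Local privacy.* A channel is $\epsilon$-locally private if $W(y\mid\mathbf x)\le e^\epsilon W(y\mid\mathbf x')$ for all $y,\mathbf x,\mathbf x'$. The sum in Assumption 2.2 is then at most $e^\epsilon$, whatever the message length.
3. *Averaged statistics.* Let $T:\{\pm1\}^p\to[-1,1]^d$. Each user is assigned a coordinate $j$ and sends a random sign with mean $T_j(\mathbf x)$. By Hoeffding's inequality, $O(d\tau^{-2}\log 2d)$ users give every coordinate of $\mathbb E[T]$ to within $\tau$ with probability $0.99$. Randomized response makes this $\epsilon$-locally private at the cost of a factor $O(\epsilon^{-2})$, for $\epsilon\le1$.

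## 3 Algorithm

Fix a node $i$. Let $z=x_i$, and let $\tilde{\mathbf x}$ be $\mathbf x$ with coordinate $i$ replaced by $1$. Let $w^*$ be row $i$ of $\Theta^*$. For $\|w\|_1\le\gamma$, write $u=\langle w,\tilde{\mathbf x}\rangle$ and $u^*=\langle w^*,\tilde{\mathbf x}\rangle$.

**The weight function.** Given $\tilde{\mathbf x}$, the law of $z$ is proportional to $e^{zu^*}$, and (2) becomes $\mathbb E[ze^{-zu^*}\mid\tilde{\mathbf x}]=0$. This identity remains true if $\exp$ is replaced by any positive $P$ with $P(u)/P(-u)=e^{2u}$. So a polynomial weight need not be close to the exponential. Only this ratio matters.

**Definition 3.1.** *An $\eta$-weight is a function $P:[-\gamma,\gamma]\to[e^{-6\gamma},1]$ such that*
$$\Big|\tfrac12\log\frac{P(u)}{P(-u)}-u\Big|\le\eta\qquad\text{for all }|u|\le\gamma.$$

**Lemma 3.1.** *For $\eta=e^{-6\gamma^{1/3}}$, there is a polynomial $\eta$-weight $P(u)=\sum_ja_ju^j$ of degree at most $2\gamma/\pi+O(\gamma^{2/3})$ with $\sum_j|a_j|\gamma^j\le1$.*

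Appendix A constructs $P$ by placing its roots on half of an ellipse around $[-\gamma,\gamma]$.

**The test functions.** The usual strong convexity argument multiplies the error $\eta$ by $e^{\Theta(\gamma)}$, which is too much here. We avoid this by testing the identity against squares. For an integer $m\ge1$, let $\mathcal Q$ consist of the functions
$$q=\sum_{S,S'}Q_{SS'}\chi_S\chi_{S'},\qquad Q\succeq0,\quad\sum_{S,S'}|Q_{SS'}|\le1,$$
where $S,S'\subseteq[p]\setminus\{i\}$ have size at most $m$. Each such $q$ takes values in $[0,1]$. For $\varsigma\in\{\pm1\}$, define
$$\mathcal V(w,q,\varsigma)=\mathbb E[q\,(\varsigma z-2\eta)P(-zu)],\qquad\mathcal G(w,q)=\mathbb E[q\,z\tilde{\mathbf x}\,P(-zu)].$$
For $P=\exp$ and $q=1$, the vector $-\mathcal G$ is the gradient of the node-wise form of the loss in [21]. Let $\hat{\mathcal V},\hat{\mathcal G}$ denote estimates, and set
$$\theta=\eta^{2m+1},\qquad\tau=\eta\theta/(8\gamma).$$

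> **Algorithm 1: Reweighted Projected Gradient**
>
> **Input:** node $i$, $P$, $\eta$, $m$. **Initialization:** $w=0$. Repeat:
>
> 1. Find $(q,\varsigma)\in\mathcal Q\times\{\pm1\}$ maximizing $\hat{\mathcal V}(w,q,\varsigma)$ to within $\tau$.
> 2. If $\hat{\mathcal V}(w,q,\varsigma)\le\theta$, **output** $w$ and stop.
> 3. Replace $w$ by the Euclidean projection of $w+\frac{\eta\theta}{16p}\hat{\mathcal G}(w,q)$ onto $\{\|w\|_1\le\gamma\}$.

Our estimates are linear in $Q$, so Step 1 consists of two semidefinite programs of size $p^{O(m)}$.

**Lemma 3.2.** *Let Assumption 2.1 hold and let $P$ be an $\eta$-weight with $0<\eta\le1/8$. Suppose that at each iterate $|\hat{\mathcal V}-\mathcal V|\le2\tau$ for all $(q,\varsigma)$, and $\|\hat{\mathcal G}-\mathcal G\|_\infty\le\tau$ for the chosen $q$. Then Algorithm 1 stops after at most $64p\gamma^2/(\eta\theta)^2$ updates, and*
$$\max_{j\ne i}|w_j-\Theta^*_{ij}|\le26\gamma\eta\,e^{4\gamma/m}.$$

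The proof, in Appendix B, has two parts: (a) a failed test gives a direction pointing toward $w^*$, and (b) passing all tests bounds the $2m$-th moment of $u-u^*$.

## 4 Analysis and Main results

We give the upper bound, then the lower bound, and then the comparison with stronger servers.

**1. The upper bound.**

**Theorem 4.1.** *There are $k_+=2\gamma/\pi+O(\gamma^{2/3})$ and $\tau=e^{-O(\gamma)}$ such that accuracy $e^{-\gamma^{1/3}}$ is achieved by each of the following:*

*(a) an algorithm with running time $p^{O(\gamma)}$ that receives the moments of order at most $k_+$ to within $\tau$;*

*(b) for each $b\in[p]$, an efficient one-round protocol with $b$-bit messages and $n=e^{O(\gamma)}(p/b)^{k_+}\log p$;*

*(c) for each fixed $\epsilon\in(0,1]$, an efficient $\epsilon$-locally private one-round protocol with $n=e^{O(\gamma)}\epsilon^{-2}p^{k_+}\log p$.*

Appendix C derives this from Lemmas 3.1 and 3.2.

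**2. The lower bound.** Let $k_-=\lceil2\gamma/\pi-2\log\gamma\rceil$ and $J=\frac12\log\cosh5$. Note that $2<J<2.2$.

**Proposition 4.1.** *For every integer $C\ge1$ there is a randomized polynomial-time algorithm with the following property. Given a sufficiently long Boolean formula $F$, it samples from a distribution $\nu$ on $\{\pm1\}^N$, where $|F|\le N\le\mathrm{poly}(|F|)$. There is an Ising model $\mu$ on $N$ spins, of width at most $\gamma$, such that*

*(a) the moments of $\nu$ and $\mu$ of order at most $k_-$ differ by at most $N^{-C}$;*

*(b) the coupling of spins $1$ and $2$ in $\mu$ is $J$ if $F$ is satisfiable, and $0$ otherwise.*

The proof has three steps. (a) Below degree $2\gamma/\pi$ no rational function tracks $e^{2u}$. By duality, two environments can then conceal a coupling from low-order moments (Appendix D). (b) A circuit lets the satisfiability of $F$ select the environment without showing which one was selected (Appendix E). (c) The circuit is encoded in a model of bounded width (Appendix F).

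**Theorem 4.2.** *Fix $a>0$ and let $1\le b=b(p)\le p^{1-a}$. Suppose that, for all large $p$, an efficient one-round protocol satisfying Assumption 2.2 has accuracy $1$ with $n\le(p/b)^{k_-}$. Then $\mathsf{NP}=\mathsf{RP}$.*

The proof is in Appendix G. It places the instance of Proposition 4.1 on random coordinates. A channel fixed in advance then transmits almost nothing beyond low-order moments.

**Corollary 4.1.** *Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm estimates all couplings to within $1$, with probability $3/4$ for every $\Theta^*\in\Lambda$, from either of the following inputs:*

*(a) the moments of order at most $k_-$, to within $p^{-C}$, for any fixed $C$;*

*(b) the mean of a polynomial-time computable $T:\{\pm1\}^p\to[-1,1]^d$, to within $\tau\le1$ in each coordinate, where $d/\tau^2\le p^{k_--1}$.*

*Proof.* For (a), apply Proposition 4.1 with exponent $\lceil C\rceil+1$, estimate the moments of $\nu$ by sampling, and run the algorithm. This decides satisfiability with bounded error, and $\mathsf{NP}\subseteq\mathsf{BPP}$ implies $\mathsf{NP}=\mathsf{RP}$. For (b), combine Example 3 with Theorem 4.2 for $b=1$. ∎

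By Theorem 4.1(a), both parts are tight up to $O(\gamma^{2/3})$ in the order and the exponent.

**3. Comparison with interaction and with unlimited computation.**

**Theorem 4.3.** *Fix $\epsilon\in(0,1]$, and let each user send one $\epsilon$-locally private bit. Then $n=e^{O(\gamma)}\epsilon^{-2}p^4\log p$ users suffice for accuracy $e^{-\gamma^{1/3}}$ in each of two settings:*

*(a) one round, with a computationally unbounded server;*

*(b) polynomial time, with channels that may depend on earlier messages.*

The proof is in Appendix C.

## 5 Conclusion, Remarks, Limitations, Future Work

**Conclusion.** We determined the leading term of the sample exponent for efficient one-round learning of Ising models. It grows linearly with the width, although the information-theoretic exponent stays bounded. A polynomial form of inverse-density weighting attains it, and no other message design improves the leading constant.

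**The constant $2/\pi$.** It is the degree, per unit of $\gamma$, that a rational function needs in order to approximate $e^{2u}$ on $[-\gamma,\gamma]$ within a constant factor. Lemmas 3.1 and D.1 are the two directions of this fact.

**Limitations and Future Work.** The bounds are asymptotic in $\gamma$, and their second-order terms do not match. We have not optimized the tolerance $e^{-O(\gamma)}$, which is stricter than that of [14]. The hard models have many small couplings, so the lower bound makes no claim about bounded-degree models. Each user holds one sample, and privacy is pure. It remains open how the exponent falls as the number of rounds grows.

# Appendix

**Organization.** Appendices A and B prove Lemmas 3.1 and 3.2. Appendix C proves Theorems 4.1 and 4.3. Appendices D–F prove Proposition 4.1, and Appendix G proves Theorem 4.2. In Appendices D–G we write $k=k_-$.

## A Proof of Lemma 3.1

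**A first approximation.** Let $k_1=\lceil2\gamma/\pi+\gamma^{2/3}\rceil$ and $r=2\gamma/(\pi k_1)$, so that $1-r=\Theta(\gamma^{-1/3})$. For $j\in[k_1]$, put $\phi_j=\arcsin((2j-1)/k_1-1)$ and $\omega_j=re^{\mathrm i\phi_j}$. Define
$$P_0(u)=\prod_{j}\big(1+2\omega_ju/\gamma+\omega_j^2\big).$$
The angles are symmetric about $0$, so $P_0$ is real. At $u=\gamma\cos\phi$, the $j$-th factor equals $(1+\omega_je^{\mathrm i\phi})(1+\omega_je^{-\mathrm i\phi})$. Expanding logarithms shows that $P_0>0$ on $[-\gamma,\gamma]$ and
$$\log P_0(u)=\sum_{l\ge1}\frac{2(-1)^{l+1}r^l}{l}\,c_l\,T_l(u/\gamma),\qquad c_l=\sum_j\cos l\phi_j,$$
where $T_l$ is the Chebyshev polynomial.

The sum $c_l$ is $k_1$ times the midpoint rule for $t\mapsto\cos(l\arcsin(2t-1))$ on $[0,1]$. This function has total variation $2l$, and the midpoint rule errs by at most the variation divided by $2k_1$. Hence
$$c_l=k_1\bar c_l+l\varepsilon_l,\qquad|\varepsilon_l|\le1,\qquad\bar c_l=\tfrac12\int_{-\pi/2}^{\pi/2}\cos\phi\cos l\phi\,d\phi.$$
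Here $\bar c_1=\pi/4$, $\bar c_l=0$ for odd $l\ge3$, and $|\bar c_l|=1/(l^2-1)$ for even $l$. Since $2rk_1\bar c_1=\gamma$, the odd part of $\log P_0$ is $u+\xi(u)$, where
$$\xi(u)=\sum_{l\text{ odd}}2r^l\varepsilon_lT_l(u/\gamma).$$
The same expansion gives $|\log P_0|\le\gamma+k_1+2/(1-r)$.

**Correcting the remainder.** Consider the Bernstein ellipse of $[-\gamma,\gamma]$ with parameter $\rho=r^{-1/2}$. Inside it $|T_l(u/\gamma)|\le\rho^l$, so $\xi$ is analytic there and $|\xi|=O(\gamma^{1/3})$.

A function that is analytic and bounded by $M$ inside this ellipse differs from its degree-$d$ Chebyshev truncation by at most $2M\rho^{-d}/(\rho-1)$ on the interval [24, Theorem 8.2]. Apply this to $e^{-\xi}$, whose modulus lies between $e^{-O(\gamma^{1/3})}$ and $e^{O(\gamma^{1/3})}$. We obtain a real polynomial $P_1$ of degree $O(\gamma^{2/3})$, positive on the interval, with $|\log P_1+\xi|\le\eta$ there.

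Thus the odd part of $\log(P_0P_1)$ is within $\eta$ of $u$. For large $\gamma$, the degree of $P_0P_1$ is at most $\gamma$ and $|\log(P_0P_1)|\le2\gamma$. Its Chebyshev coefficients are at most $2e^{2\gamma}$ in absolute value, and the coefficients of $T_l$ have absolute sum at most $3^l$. So the coefficients of $P_0P_1$, as a polynomial in $u/\gamma$, have absolute sum at most $e^{4\gamma}$. Take $P=e^{-4\gamma}P_0P_1$. ∎

## B Proof of Lemma 3.2

Let $\Delta=u^*-u$ and $\bar P=\mathbb E[P(-zu)\mid\tilde{\mathbf x}]\in[e^{-6\gamma},1]$. Then $\mathbb E[zP(-zu)\mid\tilde{\mathbf x}]=\bar Pt$, where
$$t=\frac{e^{u^*}P(-u)-e^{-u^*}P(u)}{e^{u^*}P(-u)+e^{-u^*}P(u)}=\tanh(\Delta-\xi)\quad\text{for some }\xi=\xi(u)\in[-\eta,\eta].\tag{4}$$
Therefore $\mathcal V=\mathbb E[q\bar P(\varsigma t-2\eta)]$ and $\mathcal G=\mathbb E[q\bar Pt\tilde{\mathbf x}]$.

**Progress.** If an update is made, then $\mathcal V\ge\theta-2\tau\ge\theta/2$. We have
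$$\langle\mathcal G,w^*-w\rangle=\mathbb E[q\bar Pt\Delta]\overset{(a)}\ge\mathbb E[q\bar P(t^2-\eta|t|)]\overset{(b)}\ge\eta\,\mathbb E[q\bar P(|t|-2\eta)]\ge\frac{\eta\theta}2,$$
where (a) uses (4) and $t\operatorname{artanh}t\ge t^2$, and (b) uses $t^2-2\eta|t|+2\eta^2\ge0$.

Hence $\langle\hat{\mathcal G},w^*-w\rangle\ge\eta\theta/2-2\gamma\tau=\eta\theta/4$. Also $\|\hat{\mathcal G}\|_2^2\le4p$. Projection does not increase the distance to $w^*$, so the update lowers $\|w-w^*\|_2^2$ by at least $(\eta\theta)^2/(64p)$. This quantity starts at most $\gamma^2$, which bounds the number of updates.

**Accuracy.** At termination, $\mathcal V\le\theta+3\tau\le2\theta$ for all $(q,\varsigma)$. For any nonzero polynomial $a$ in $\tilde{\mathbf x}$ of degree at most $m$, we have $a^2/\|a\|_1^2\in\mathcal Q$. Thus
$$|\mathbb E[\bar Pta^2]|\le2\eta\,\mathbb E[\bar Pa^2]+2\theta\|a\|_1^2.\tag{5}$$
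Let $y=\Delta/(2\gamma)$, so $\|y\|_1\le1$. Apply (5) to $a_\pm=y^{m-1}(y\pm8\eta)$, for which $\|a_\pm\|_1\le2$. Since $a_+^2-a_-^2=32\eta y^{2m-1}$, we get
$$\mathbb E[\bar Pty^{2m-1}]\le\mathbb E\big[\bar P\big(\tfrac18y^{2m}+8\eta^2y^{2m-2}\big)\big]+\frac\theta{2\eta}.$$
On the other hand, (4) and concavity of $\tanh$ on $[0,\infty)$ give
$$ty\ge y\tanh(2\gamma y)-\eta|y|\ge\tfrac12y^2-\eta|y|\ge\tfrac38y^2-2\eta^2.$$
Combining these,
$$\tfrac14\mathbb E[\bar Py^{2m}]\le10\eta^2\,\mathbb E[\bar Py^{2m-2}]+\frac\theta{2\eta}.$$
Considering $|y|\ge9\eta$ and $|y|<9\eta$ separately shows that $10\eta^2y^{2m-2}\le\frac18(y^{2m}+(9\eta)^{2m})$. So $\mathbb E[\bar Py^{2m}]\le(9\eta)^{2m}+4\theta/\eta\le2(9\eta)^{2m}$, and
$$\|\Delta\|_{L^{2m}}\le26\gamma\eta\,e^{3\gamma/m}.$$
Finally, for $j\neq i$ we have $|\Delta(\mathbf x)-\Delta(\mathbf x^{\oplus\{j\}})|=2|w_j-w_j^*|$. The triangle inequality and (3) give $|w_j-w_j^*|\le e^{\gamma/m}\|\Delta\|_{L^{2m}}$. ∎

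## C Proofs of Theorems 4.1 and 4.3

**Theorem 4.1(a).** Take $P$ and $\eta$ from Lemma 3.1, $m=\lceil\gamma^{2/3}\rceil$, and $k_+=\deg P+2m+2$. Then $\tau=e^{-O(\gamma)}$. The integrand of $\mathcal V$ and each coordinate of the integrand of $\mathcal G$ are multilinear polynomials of degree at most $k_+$. Their coefficient norms are at most $2$ and $1$ respectively.

Substituting the given moments therefore meets the hypotheses of Lemma 3.2. Run Algorithm 1 at every node. The error is at most $26\gamma e^{-2\gamma^{1/3}}\le e^{-\gamma^{1/3}}$, and the time is $p^{O(\gamma)}$.

**Theorem 4.1(b) and (c).** Write $k=k_+$. There are at most $(ep/k)^k$ moments. Example 3 gives (c), and also gives (b) when $b<k$.

For $b\ge k$, split $[p]$ into groups of size $\lfloor b/k\rfloor$, the last possibly smaller. There are between $k$ and $3kp/b$ groups. To each of the at most $(3ep/b)^k$ choices of $k$ groups, assign $O(\tau^{-2}k\log p)$ users who send their spins in those groups. Every set of at most $k$ coordinates is covered by some choice. Hoeffding's inequality and a union bound finish the proof. ∎

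**Theorem 4.3(a).** Let $\tau'=\tau^2/(4p\gamma)$. By Example 3, the stated number of users gives the moments of order at most two to within $\tau'/3$. Exhaustive search over a fine grid finds $\Theta'\in\Lambda$ whose corresponding moments are within $2\tau'/3$ of the estimates.

The symmetrized KL divergence between $f(\cdot;\Theta')$ and $f(\cdot;\Theta^*)$ is the inner product of the parameter difference with the moment difference. It is therefore at most $2p\gamma\tau'$. By Pinsker's inequality, moments of every order differ by at most $\sqrt{4p\gamma\tau'}=\tau$. Compute the moments of $\Theta'$ by enumeration and apply Theorem 4.1(a).

**Theorem 4.3(b).** Run Algorithm 1 with $P(u)=e^{u-\gamma}$, $m=1$ and $\eta=e^{-6\gamma}$. One iteration needs $O(p^2)$ expectations of functions bounded by $1$. These are $\chi_SP(-zu)$ and $z\chi_SP(-zu)$ for $|S|\le2$, followed by the coordinates of $\mathcal G$. Estimate each to within $\eta\theta/(8\gamma)=e^{-O(\gamma)}$ using fresh users. Over all nodes there are $e^{O(\gamma)}p^2$ iterations. A union bound and Lemma 3.2 give the claim. ∎

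## D Environments that conceal a coupling

### D.1 A lower bound for rational approximation

**Lemma D.1.** *Let $\Gamma>1$. Let $A,B$ be nonzero polynomials of degree at most $k$ with $\big|\log|B(u)/A(u)|-2u\big|\le h$ for almost every $u\in[-\Gamma,\Gamma]$. Then*
$$\pi k\ge2\Gamma-2-\tfrac{2h}\pi\log(2\Gamma).$$

*Proof.* Let $r=1-1/\Gamma$, and define $I(g)=\frac2\pi\int_0^\pi g(\Gamma\cos\phi)\mathcal K(\phi)\,d\phi$, where
$$\mathcal K(\phi)=\sum_{l\text{ odd}}(-1)^{(l-1)/2}r^l\cos l\phi=\frac{r(1+r^2)\cos\phi}{|1+r^2e^{2\mathrm i\phi}|^2}.$$
Then $I(1)=0$ and $I(u)=r\Gamma$. Since $\mathcal K$ has the sign of $\cos\phi$, the norm of $I$ on bounded functions is
$$I(\operatorname{sign})=\frac4\pi\sum_{l\text{ odd}}\frac{r^l}l=\frac2\pi\log\frac{1+r}{1-r}\le\frac2\pi\log(2\Gamma).$$
Any $a\in\mathbb C$ can be written as $\Gamma(\omega+\omega^{-1})/2$ with $0<|\omega|\le1$. Then $|\Gamma\cos\phi-a|$ is a constant multiple of $|1-\omega e^{\mathrm i\phi}||1-\omega e^{-\mathrm i\phi}|$. So, in $L^2$,
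$$\log|\Gamma\cos\phi-a|=\text{const}-2\sum_{l\ge1}\frac{\operatorname{Re}\omega^l}l\cos l\phi.$$
Hence $I(\log|u-a|)=-2\operatorname{Re}\arctan(r\omega)$. This lies in $[-\pi/2,\pi/2]$, because $|\operatorname{Re}\arctan|\le\pi/4$ on the unit disc.

Together $A$ and $B$ have at most $2k$ roots, so $I(\log|B/A|)\le\pi k$. Comparing this with $I(2u)=2\Gamma-2$ proves the lemma. ∎

### D.2 Matching moments

Fix $h=5$ and $\Gamma=\lfloor\gamma\rfloor-7$. For large $\gamma$, the value $k=k_-$ violates the inequality of Lemma D.1.

We use two *probe* spins $z=(z_1,z_2)$ and an *environment* $s\in\{\pm1\}^{2M}$. Write $z_{(j)}=z_1$ for $j\le M$ and $z_{(j)}=z_2$ for $j>M$. Put
$$g_0(z)=0,\qquad g_1(z)=Jz_1z_2+\tfrac h2(z_1+z_2).$$

**Lemma D.2.** *There are $M$, $c>0$ and distributions $\pi_0,\pi_1$ on $\{\pm1\}^{2M}$, depending only on $\gamma$, with the following property. Let $\beta_0=\Gamma/M$. For every $z$ and every function $\psi$ of at most $k$ coordinates of $s$,*
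$$\mathbb E_{\pi_0}\Big[\psi\,e^{\beta_0\sum_jz_{(j)}s_j+g_0(z)}\Big]=c\,\mathbb E_{\pi_1}\Big[\psi\,e^{\beta_0\sum_jz_{(j)}s_j+g_1(z)}\Big].\tag{6}$$
*The probabilities in $\pi_0,\pi_1$ can be computed to $t$ bits in time $\mathrm{poly}(t)$.*

*Proof.* Let $U_M$ be the set of values of $u=\frac\Gamma M\sum_{j\le M}s_j$. For $u\in U_M$, consider the vectors $-(u^le^{\varsigma u})_{l,\varsigma}$ and $(u^le^{\varsigma(u+h)})_{l,\varsigma}$, indexed by $0\le l\le k$ and $\varsigma=\pm1$. We claim that for some $M$ their convex hull contains $0$.

Otherwise, for every $M$, a separating hyperplane gives real polynomials $A,B$ of degree at most $k$ with
$$A(u)e^{2u}<B(u)<A(u)e^{2u+2h}\qquad(u\in U_M).$$
Normalize the coefficient vector and pass to a convergent subsequence as $M\to\infty$. The limit is a nonzero pair satisfying the weak inequalities on $[-\Gamma,\Gamma]$. These force $A\ge0$ and $A\not\equiv0$. Away from the roots of $A$, they give $|\log(B/(e^hA))-2u|\le h$. This contradicts Lemma D.1.

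So there are nonnegative weights $a_0,a_1$ on $U_M$, not both zero, with
$$\sum_ua_0(u)u^le^{\varsigma u}=e^{\varsigma h}\sum_ua_1(u)u^le^{\varsigma u}\qquad(l\le k,\ \varsigma=\pm1).$$
The case $l=0$ shows that both are nonzero. Spread each weight evenly over its level set in $\{\pm1\}^M$. The average of $\chi_S$ on a level set is a polynomial in $u$ of degree at most $|S|$. Hence the identity also holds with $\chi_S$ in place of $u^l$, for $|S|\le k$.

Let $\pi_0\propto a_0\otimes a_0+a_1\otimes a_1$ and $\pi_1\propto a_1\otimes a_1$. Expanding $\psi$ in monomials, (6) follows from
$$1+e^{h(z_1+z_2)}=2e^Je^{g_1(z)},$$
which holds because $e^{2J}=\cosh h$.

For computability, choose the weights at a vertex of the feasible polytope. They are then fixed rational functions of $e^{\Gamma/M}$ and $e^h$ with rational coefficients. ∎

## E A circuit that hides its branch

Fix $C$, and put $d=6C+1$ and $D=k+2d$. In Appendices E and F, implied constants may depend on $\gamma$ and $C$. Let $\ell=|F|$, and regard $F$ as a formula in $\ell$ variables.

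### E.1 The construction

We use the following result.

**Theorem** ([3]; see [1] for a full proof). *Let a Boolean circuit compute a deterministic function with an input and an output for each party. Let $t$ be less than half the number of parties. There is a protocol, constructible in polynomial time and using uniform random bits, that always computes the outputs correctly. For any set of at most $t$ parties, the joint law of their views (inputs, random bits and received messages) is determined by their own inputs and outputs.*

This is the semi-honest protocol over a field of characteristic two.

**The function.** There is a party $0$, and a party $(j,l)$ for each $j\in[2M]$ and $l\in[3^D]$. The bitwise XOR of all inputs is read as $(v,w,w',\rho)$, where $v\in\{0,1\}$ and $w,w'\in\{0,1\}^\ell$. Call it *valid* if either $(v,w,w')=(0,0,0)$, or $v=1$ and $F(w)=1$. Party $0$ receives the validity bit.

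Party $(j,l)$ receives a sign $\xi_{j,l}$ computed from $(v,\rho)$ as follows. The first $\ell$ bits of $\rho$ select $s\in\{\pm1\}^{2M}$. For uniform $\rho$, the law of $s$ has the same support as $\pi_v$ and is within $O(2^{-\ell})$ of it. The remaining bits select $\xi$ uniformly subject to $\prod_l\xi_{j,l}=s_j$ for all $j$. Apply the theorem with $t=D$.

**The gates.** Represent bits by signs. An *adder* with inputs $a_1,a_2,a_3$ has sum output $a_4=a_1a_2a_3$ and carry output $a_5=\operatorname{Maj}(a_1,a_2,a_3)$. These are the unique signs with
$$a_1+a_2+a_3-a_4-2a_5=0.$$
Adders with negated or constant inputs implement NAND. So we can write the whole protocol as a circuit of adders whose free wires are the parties' inputs and random bits. Call its wires *protocol wires*. Each is a function of one party's view.

For each $j$, attach a complete ternary tree of adders of depth $D$ to the leaves $\xi_{j,l}$. Each tree adder passes its sum output to its parent, so the root wire, denoted $(j,0)$, equals $s_j$. Append a *chain* of wires $(j,1),\dots,(j,D)$, each required to equal the previous one. The outputs of these adders and the chain wires are the *wires of tree $j$*. Finally, require the validity wire to be true.

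We now have a system $L_e(\sigma)=0$ in the wire values $\sigma$. Each $L_e$ is an integer affine form with bounded constant term, whose linear coefficients $L_{ea}$ have absolute sum at most $6$. Let $\Sigma_v$ be the set of solutions with branch bit $v$. Then:

- the uniform distribution on $\Sigma_0$ can be sampled in polynomial time;
- $\Sigma_1=\emptyset$ if $F$ is unsatisfiable;
- $|\Sigma_1|\ge2^\ell|\Sigma_0|$ if $F$ is satisfiable, because $w'$ is free.

### E.2 The hiding property

**Lemma E.1.** *Let $T\subseteq[2M]$. Let $G$ be a product of arbitrary wires of the trees $j\in T$ and at most $D$ further factors. Suppose each further factor is a protocol wire, or a product of two wires incident to one tree adder. Then there is a single function $\psi$ such that $\mathbb E[G\mid s]=\psi(s_T)$ under the uniform law on each nonempty $\Sigma_v$.*

*Proof.* Condition on a valid $(v,w,w',\rho)$. This fixes $\xi$ and all tree wires. The protocol-wire factors are determined by the views of a set $I$ of parties, with at most one party per factor. The inputs of $I$ are uniform, because $I$ omits some party. By the theorem, the conditional mean of the product of these factors is a fixed function of the leaves that $I$ receives. Expand this function in monomials.

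Given $s$, the leaves of different trees are independent, and their law does not depend on $v$. It therefore suffices to show that, within one tree, a product of at most $D$ leaves and adder pairs has the same mean given $s_j=1$ as given $s_j=-1$.

We prove by induction that, in a tree of depth $t$ carrying at most $t$ factors, negating some fixed set of leaves negates the root and preserves every factor. For $t=0$, negate the leaf. For $t\ge1$ there are two cases.

- If the top adder carries a factor, each subtree carries at most $t-1$. Apply the hypothesis to all three subtrees. All five wires of the top adder are negated, so its pairs are preserved.
- Otherwise, some subtree carries at most $\lfloor t/3\rfloor\le t-1$ factors. Apply the hypothesis to that subtree alone.

This negation is a bijection between the events $s_j=1$ and $s_j=-1$, which proves the claim. ∎

## F Proof of Proposition 4.1

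Let $n_0\ge\ell$ be a polynomial bound on the numbers of wires and constraints. Set
$$B=(2n_0+1)^{12},\qquad K=B^{1/4},\qquad\delta=B^{-1/3}.$$
Then $Kn_0\delta^2\le\delta$. *Negligible* means at most $e^{-\ell^{\Omega(1)}}$.

### F.1 Blocks and chains

Let $\kappa=\lfloor\gamma/2\rfloor$, and let $m_*$ be the positive root of $m=\tanh(\kappa m)$. For large $\gamma$, $m_*\ge1-1/\gamma$. Replace each wire $a$ by a block $\mathbf x_a$ of $B$ spins with weight $\exp\big(\frac\kappa{2B}(\sum_ix_{a,i})^2\big)$. Write
$$X_a=\frac1{Bm_*}\sum_ix_{a,i}=\sigma_a(1+\zeta_a),\qquad\sigma_a=\operatorname{sign}X_a,\qquad\mathbf y_a=\sigma_a\mathbf x_a.$$
For an isolated block, $\sigma_a$ is uniform and independent of $\mathbf y_a$, and $\zeta_a$ is a function of $\mathbf y_a$.

Up to a factor $B+1$, the total weight of average spin $t$ is $e^{B\varphi(t)}$, where $\varphi'(t)=\kappa t-\operatorname{artanh}t$. On $[0,1]$, $\varphi$ has its unique maximum at $m_*$, and $\varphi''(m_*)<0$. Hence
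$$\mathbb P(|\zeta_a|>\delta)\le e^{-\Omega(B^{1/3})}.\tag{7}$$

Define a law $\mathcal Y$ for $\mathbf y=(\mathbf y_a)$ as follows. Start with independent blocks, condition on $|\zeta_a|\le\delta$ for all $a$, and reweight by
$$\exp\Big(-K\sum_j\sum_{i=1}^D(\zeta_{j,i}-\zeta_{j,i-1})^2\Big).$$
Under $\mathcal Y$, the sequences $(\mathbf y_{j,0},\dots,\mathbf y_{j,D})$ are i.i.d. Markov chains, independent of the other blocks. The reweighting factor is $1+O(\delta)$. So any two rows of a transition kernel are $O(\delta)$ apart in total variation, and each step contracts total variation by a factor $O(\delta)$. The law of $\mathbf y_{j,D}$ given $\mathbf y_{j,0}$ is therefore within $O(\delta^D)$ of its marginal.

Let $\mathcal M(t)=\mathbb E_{\mathcal Y}[e^{t(1+\zeta_{j,D})}]$. The function $\frac12\log(\mathcal M(t)/\mathcal M(-t))$ vanishes at $0$ and has derivative in $[1-\delta,1+\delta]$. Let $\beta=\beta_0(1+O(\delta))$ be the point where it equals $\beta_0$. With $c_0=\sqrt{\mathcal M(\beta)\mathcal M(-\beta)}$,
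$$\mathbb E_{\mathcal Y}\big[e^{\pm\beta(1+\zeta_{j,D})}\mid\mathbf y_{j,0}\big]=c_0e^{\pm\beta_0}+O(\delta^D).\tag{8}$$
Each $\zeta_a$ takes at most $B$ values. Thus matrix multiplication and bisection compute $\beta$ to polynomially many bits in polynomial time.

### F.2 The two models

Let spins $1$ and $2$ be the probes. For $v\in\{0,1\}$, let $\mu_v$ be the product of the block weights multiplied by
$$\exp\Big(-K\sum_eL_e(X)^2+\beta\sum_jz_{(j)}X_{j,D}+g_v(z)\Big),\tag{9}$$
and normalized. This is an Ising model on $N\le B^2$ spins in which the probes have coupling $vJ$.

The row of a block spin has absolute sum at most $\kappa+O(Kn_0/B)<\gamma$. The row of a probe has absolute sum at most
$$M\beta/m_*+J+h/2\le\Gamma+1+4.7+o(1)<\gamma.$$
So both models have width at most $\gamma$.

Call a configuration *good* if all $|\zeta_a|\le\delta$ and $\sigma\in\Sigma_0\cup\Sigma_1$. The probe terms in (9) are always bounded. When all $|\zeta_a|\le\delta$, we have $|L_e(X)-L_e(\sigma)|\le6\delta$. Hence the factor (9) is:

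- $\Theta(1)$ on good configurations;
- $O(e^{-K/4})$ if all $|\zeta_a|\le\delta$ but $\sigma$ violates a constraint;
- $O(1)$ everywhere.

Under independent blocks, good configurations have probability at least $2^{-n_0-1}$. Together with (7), this shows that the other configurations have negligible probability under $\mu_v$.

Let $\nu_v$ be $\mu_v$ conditioned on being good with $\sigma\in\Sigma_v$. If $F$ is unsatisfiable, $\mu_0$ is negligibly close to $\nu_0$ in total variation. If $F$ is satisfiable, $\mu_1$ is negligibly close to $\nu_1$, since $|\Sigma_0|\le2^{-\ell}|\Sigma_1|$.

Equivalently, $\nu_v$ is obtained as follows. Draw independently a uniform $\sigma\in\Sigma_v$, a uniform $z$, and $\mathbf y\sim\mathcal Y$. Then reweight by
$$R_v=\exp\Big(-\mathcal E+\beta\sum_jz_{(j)}s_j(1+\zeta_{j,D})+g_v(z)\Big),\qquad\mathcal E=K\sum_{e\text{ not in a chain}}\Big(\sum_aL_{ea}\sigma_a\zeta_a\Big)^2.$$
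Here $0\le\mathcal E\le36\delta$. All reweighting factors are $\Theta(1)$, so rejection sampling produces $\nu_0$ in polynomial time up to negligible error. This works whether or not $F$ is satisfiable. Let $\nu$ be the output law.

For unsatisfiable $F$, take $\mu=\mu_0$, and the proposition follows. For satisfiable $F$, take $\mu=\mu_1$. It remains to compare $\nu_0$ with $\nu_1$.

### F.3 Comparing the moments

Let $\chi$ be a product of at most $k$ spins. Let $T$ be the set of $j$ such that one of these spins lies in a block of tree $j$, so $|T|\le k$. Put $Z_v(\chi)=\mathbb E[\chi R_v]$ under the independent draws above. Then $\mathbb E_{\nu_v}[\chi]=Z_v(\chi)/Z_v(1)$ and $Z_v(1)=\Theta(1)$. We simplify $Z_v(\chi)$ in three steps.

(a) For $j\notin T$, neither $\chi$ nor $\mathcal E$ involves $\mathbf y_{j,1},\dots,\mathbf y_{j,D}$. By (8), we may replace the $j$-th probe factor by $c_0e^{\beta_0z_{(j)}s_j}$ at cost $O(\delta^D)$. For $j\in T$, the factor is $e^{\beta_0z_{(j)}s_j}$ times a bounded function of $(z,s_j,\mathbf y)$.

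(b) Replace $e^{-\mathcal E}$ by its Taylor polynomial of degree $d-1$, at cost $O(\delta^d)$.

(c) Fix $z$ and $\mathbf y$. Each term of $\mathcal E$ contains two protocol wires, or two wires of one tree adder. So $\chi$ times the Taylor polynomial is a linear combination, with coefficients independent of $v$, of products covered by Lemma E.1. Indeed, each has at most $k+2d=D$ further factors. Its conditional mean given $s$ thus depends only on $s_T$, and not on $v$.

Averaging over $\mathbf y$ gives functions $\psi_z(s_T)$ that do not depend on $v$. They are bounded on the supports of $\pi_0$ and $\pi_1$, since they are conditional means of bounded quantities. Therefore
$$Z_v(\chi)=\mathbb E_z\,\mathbb E_{\pi_v}\Big[\psi_z(s_T)\,e^{\beta_0\sum_jz_{(j)}s_j+g_v(z)}\Big]+O(\delta^d+2^{-\ell}).$$
By (6), $Z_0(\chi)=cZ_1(\chi)+O(\delta^d)$. The same holds for $\chi=1$. Dividing,
$$|\mathbb E_{\nu_0}[\chi]-\mathbb E_{\nu_1}[\chi]|=O(\delta^d)=O(N^{-d/6})=o(N^{-C}).\qquad∎$$

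## G Proof of Theorem 4.2

For a law $\nu$ on $\{\pm1\}^N$ and an injection $\iota:[N]\to[p]$, let $\nu^\iota$ put a sample of $\nu$ on the coordinates $\iota(1),\dots,\iota(N)$ and independent uniform signs elsewhere. Write $H^2(P,Q)=\sum_y(\sqrt{P_y}-\sqrt{Q_y})^2$. Implied constants here may depend on $\gamma$.

### G.1 One message

**Lemma G.1.** *Let $b\ge1$ and $\lambda=(3N^3b/p)^{1/2}\le1/2$. Let $\mu$ be an Ising model of width at most $\gamma$ on $N$ spins. Suppose the moments of $\nu$ and $\mu$ of order at most $k$ differ by at most $\lambda^{k+1}$. Fix a channel $W$ satisfying Assumption 2.2, and let $P,Q$ be the laws of its output under $\nu^\iota,\mu^\iota$. For uniformly random $\iota$,*
$$\mathbb E_\iota H^2(P,Q)\le O(N^{2k+1}\lambda^{2k+2})+e^{-N}.$$

*Proof.* Fix a message $y$ for which $T(\mathbf x)=W(y\mid\mathbf x)$ is not identically zero. Let $\hat T$ denote its Fourier coefficients, and $U_y$ its mean under the uniform law. Averaging $T$ over the coordinates outside the image of $\iota$ gives
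$$g=\sum_{S\subseteq[N]}\hat T(\iota S)\chi_S\ge0,\qquad P_y=\mathbb E_\nu[g],\quad Q_y=\mathbb E_\mu[g].$$
The uniform mean of $g$ is $U_y$, so $U_y\le\|g\|_\infty\le2^NU_y$.

**Rare messages.** Let $b'=b+2N\le3bN$. The messages with $\max T>e^{b'}U_y$ have $\sum U_y\le2^be^{-b'}\le e^{-2N}$. Together they contribute at most $2^Ne^{-2N}\le e^{-N}$ to $H^2$.

**Fourier bounds for the other messages.** Hypercontractivity [18, Chapter 9] states that $\sum_S\rho^{|S|}\hat T(S)^2\le\|T\|_{L^{1+\rho}}^2$ for $\rho\in[0,1]$, where the norm is under the uniform law. With $\rho=1/b'$, the right side is at most
$$U_y^2(\max T/U_y)^{2\rho/(1+\rho)}\le e^2U_y^2.$$
Let $R_j=\sum_{|S|=j}|\hat T(\iota S)|$. Each $\iota S$ is a uniform $j$-subset of $[p]$, so
$$(\mathbb E_\iota R_j^2)^{1/2}\le\binom Nj\binom pj^{-1/2}e\,U_y\,(b')^{j/2}\le e\,U_y\lambda^j.$$
Now $|P_y-Q_y|\le\lambda^{k+1}\sum_{j\le k}R_j+2\sum_{j>k}R_j$. With $R=\sum_{j>2k+1}R_j$, we obtain
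$$\mathbb E_\iota(P_y-Q_y)^2=O(U_y^2\lambda^{2k+2}),\qquad\mathbb E_\iota R=O(U_y\lambda^{2k+2}).\tag{10}$$

**Controlling small $Q_y$.** Let $\bar g$ be the part of $g$ of degree at most $2k+1$, so $\|g-\bar g\|_\infty\le R$. For any $\mathbf x,\mathbf x'$, Möbius inversion gives
$$\bar g(\mathbf x')=\sum_S\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\bar g(\mathbf x^{\oplus S'}),$$
where $S$ ranges over sets of coordinates on which $\mathbf x$ and $\mathbf x'$ differ. The inner sum vanishes for $|S|>2k+1$. Take absolute values, average over $\mathbf x\sim\mu$, and use (3). This gives $\|\bar g\|_\infty\le O(N^{2k+1})\,\mathbb E_\mu|\bar g|$. Since $g\ge0$, it follows that
$$\|g\|_\infty\le A(Q_y+R),\qquad A=O(N^{2k+1}).$$
If $R\le Q_y$, then $U_y\le2AQ_y$. In this case $y$ contributes at most $(P_y-Q_y)^2/Q_y\le2A(P_y-Q_y)^2/U_y$ to $H^2$. If $R>Q_y$, it contributes at most $\|g\|_\infty\le2AR$.

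By (10), the expected contribution is $O(AU_y\lambda^{2k+2})$. Summing over $y$ and using $\sum_yU_y=1$ completes the proof. ∎

### G.2 The reduction

Fix an integer $c\ge(5k+5)/a$. Given $F$, apply Proposition 4.1 with $C=ck$, and set $p=N^c$. Then $b/p\le N^{-(5k+5)}$ and $N^{-C}=p^{-k}\le\lambda^{k+1}$, so Lemma G.1 applies.

Draw $\iota$ at random, generate $n\le p^k$ samples from $\nu^\iota$, and simulate the protocol on them. Declare $F$ satisfiable if the estimated coupling between $\iota(1)$ and $\iota(2)$ exceeds $J/2$. This takes polynomial time.

The law $\mu^\iota$ is an Ising model of width at most $\gamma$, and $J>2$. So, had the samples come from $\mu^\iota$, the answer would be correct with probability at least $2/3$.

Given $\iota$ and the seed, the messages are independent, and $H^2$ is subadditive over products. By Lemma G.1, the expected value of $H^2$ between the two transcript laws is at most
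$$(p/b)^k\Big(O\big(N^{5k+4}(b/p)^{k+1}\big)+e^{-N}\Big)=O(1/N).$$
Total variation is at most $H$. By Jensen's inequality, the simulation therefore answers correctly with probability $2/3-o(1)$. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$, and so $\mathsf{NP}=\mathsf{RP}$. ∎
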